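# Error Exponents of Weighted-MOCU Active Learning for the Optimal Bayesian Classifier

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao, Dougherty, Yoon, Alexander and Qian proved that greedy reduction of a weighted mean objective cost of uncertainty (MOCU) converges to the optimal classifier in binary problems with finitely many candidates and models. Their theorem gives no rate, and the error exponent of their rule can be an arbitrarily small fraction of the best one. We keep their acquisition function and change its weight. The new rule converges exponentially fast for any number of classes. In binary problems, and whenever optimal labels are unique, its expected MOCU has at least half the exponent of the best adaptive policy. With $m$ classes and ties the fraction is $1/m$, which is optimal for efficient policies under the Unique Games Conjecture, including for $m=2$. When optimal labels are unique, we also determine the exact optimal exponent of every moment of MOCU of order at most $1/2$ and attain it greedily. Convergence persists when the true model lies outside the uncertainty class, within an explicit tolerance.

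## 1 Introduction

A Bayesian active learner maintains a posterior over label models and chooses which candidate to label next. Expected loss reduction (Roy & McCallum, 2001) chooses the query with the largest immediate benefit, and can stall when no single label changes a prediction. Zhao et al. (2021a) addressed this by reweighting MOCU, the posterior expected excess classification error. Their Theorem 1 says that MOCU tends to zero almost surely, provided that labels are binary, the pool and model class are finite, and the true model has positive prior mass. Convergence theorems followed for soft MOCU (Zhao et al., 2021b) and for proper scoring rules (Tan et al., 2021). These results do not compare the speed of convergence with that of the best policy.

Such comparisons exist for related problems. Chen et al. (2017) and Price & Zhou (2023) compete with an optimal learner at a multiplicative label overhead that grows with the number of models and the required confidence. Mussmann (2026) bounds the risk ratio of myopic design in linear regression. In active hypothesis testing, optimal exponents are known when the learner may choose when to stop (Chernoff, 1959).

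A fixed budget is a different problem, because the expected error is then governed by rare misleading label sequences. It is solved for two hypotheses (Hayashi, 2009). For more hypotheses, Nitinawarat et al. (2013) determined the nonadaptive exponent and gave bounds on the adaptive one that do not match in general. For best-arm identification, Komiyama et al. (2022) gave an optimal but computationally impractical algorithm, and Komiyama et al. (2025) gave a constant-factor guarantee. We know of no earlier efficient rule that is within an absolute constant of the adaptive fixed-budget exponent for arbitrary finite families of label distributions.

A small example shows that the original weight has to change. Let the model consist of two bits. Two candidates give noisy readings of the bits, and a third has label probability $1/2\pm\eta$ according to their parity. The original rule queries the third candidate forever, and its expected MOCU after $n$ labels is at least $(\eta/6)(1-4\eta^2)^n$. Our rule achieves $16e^{-0.03n}$ for every $\eta$. Appendix B gives the details.

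We make four contributions. 1. We give an explicit weight whose greedy rule attains at least $1/r$ of the optimal exponent. Here $r=2$ for binary labels or unique optimal labels, and $r$ never exceeds the number of classes. 2. For unique optimal labels, we determine and attain the optimal exponent of each moment of MOCU of order at most $1/2$. 3. We relax the assumption that the true model belongs to the class. 4. We show that the worst-case fraction for $m$ classes cannot be improved efficiently, assuming the Unique Games Conjecture.

Several ingredients are borrowed. Summing over models that call for different decisions is the idea behind EC² (Golovin et al., 2010). Contracting a function of a tempered posterior is a technique from feedback coding (Zigangirov, 1970; Nakiboğlu & Zheng, 2012). Converses based on geometric mixtures of likelihoods are classical there too (Berlekamp, 1964).

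## 2 Background

**Optimal Bayesian classifier.** The pool $\mathcal X$ is finite, with test distribution $p(x)$, and the labels are $0,\dots,m-1$. The uncertainty class $\Theta$ consists of $N$ models $p(y|x,\theta)$. We discard models of prior mass zero, so the prior $\pi_0$ has a smallest entry $\pi_{\min}>0$. The regret of label $j$ is

$$\ell_\theta(x,j)=\max_y p(y|x,\theta)-p(j|x,\theta)\in[0,1].$$

A classifier is *optimal for* $\theta$ if its regret is zero wherever $p(x)>0$. Given a posterior $\pi$, the optimal Bayesian classifier (OBC) minimizes $\sum_\theta\pi(\theta)\ell_\theta(x,j)$ over $j$ at each $x$.

**Active learning.** A policy chooses each query from the past observations, possibly at random. As in Theorem 1 of Zhao et al. (2021a), candidates may be queried repeatedly, and each query returns a fresh label. We write $\pi_n$ for the posterior after $n$ labels. Unless marked otherwise, expectations are taken with the true model drawn from $\pi_0$. The law of the observations under model $\theta$ is $P_\theta$.

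## 3 MOCU-based Active Learning

### 3.1 Mean objective cost of uncertainty

For a nonnegative vector $z$ indexed by $\Theta$, put

$$\mathcal M(z)=\sum_x p(x)\min_j\sum_\theta z(\theta)\ell_\theta(x,j).\tag{1}$$

At a posterior this is MOCU, and $\mathbb E\mathcal M(\pi_n)$ is the expected excess error of the OBC. Let $\mathrm{OPT}_n$ be its minimum over all $n$-query policies, with no restriction on computation. The optimal exponent is

$$\Gamma^*=\limsup_{n\to\infty}-\tfrac1n\ln\mathrm{OPT}_n .$$

A set of models is *conflicting* if, at some $x$ with $p(x)>0$, no label is optimal for all its members. A *conflict* is a minimal conflicting set. We assume that one exists, since otherwise $\mathcal M\equiv0$.

Let $r$ be the largest size of a conflict. Choosing, for each label, one member for which that label is suboptimal shows that $2\le r\le m$. Let $\Delta$ be the smallest positive value of $p(x)\ell_\theta(x,j)$.

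An instance is *tie-free* if every model has a unique optimal label wherever $p(x)>0$. The models then fall into *groups* with the same optimal labels. The conflicts are the pairs from different groups, so $r=2$ for every $m$.

### 3.2 Analysis of geometric means of the posterior

For a probability vector $v$ on $\Theta$, define, with $0^0=1$,

$$G_v(z)=\prod_\theta z(\theta)^{v(\theta)},\qquad Z(x,v)=\sum_y\prod_\theta p(y|x,\theta)^{v(\theta)} .$$

The function $G_v$ is multiplicative and homogeneous of degree one. Bayes' rule therefore gives

$$\mathbb E_{p(y|x)}\,G_v(\pi(\cdot|x,y))=G_v(\pi)\,Z(x,v).\tag{2}$$

For a finite family $\mathcal U$ of probability vectors, set

$$\Psi(\pi)=\max_{u\in\mathcal U}G_u(\pi),\qquad \Gamma(\mathcal U)=\min_{v\in\operatorname{conv}\mathcal U}\ \max_x\,\{-\ln Z(x,v)\}.\tag{3}$$

Lemma 3 will show that the minimum is attained, possibly with value $+\infty$. We have $G_v\le\Psi$ for every $v\in\operatorname{conv}\mathcal U$. Iterating (2) at a minimizer shows that **every** policy satisfies

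$$\mathbb E\Psi(\pi_n)\ge\pi_{\min}\,e^{-n\Gamma(\mathcal U)}.\tag{4}$$

We will match this exponent greedily for two families:

- $\mathcal U_{\rm conf}$ consists of the uniform distributions on conflicts. We write $\Gamma=\Gamma(\mathcal U_{\rm conf})$.
- For a tie-free instance and $0<s\le1/2$, $\mathcal U_s$ consists of the vectors $(1-s)\delta_\theta+s\delta_{\theta'}$ with $\theta,\theta'$ in different groups. In this case $\mathcal U_{1/2}=\mathcal U_{\rm conf}$.

From now on, $\mathcal U$ is one of these families.

### 3.3 Weighted MOCU-based active learning

Write $\psi_\pi$ for the OBC. For a positive weight $w$, Zhao et al. (2021a, equations 9 and 10) define

$$\mathcal M^w(\pi)=\mathbb E_{p(x')}\mathbb E_{\pi(\theta)}\big[w(\pi,x',\theta)\,\ell_\theta(x',\psi_\pi(x'))\big]$$

and query a maximizer of

$$U^w(x;\pi)=\mathcal M^w(\pi)-\mathbb E_{p(y|x)}\mathcal M^w(\pi(\cdot|x,y)).\tag{5}$$

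For $0<\alpha\le1$ we choose

$$w=\frac{\Phi_\alpha(\pi)}{\mathcal M(\pi)},\qquad \Phi_\alpha(\pi)=\Big(\frac1{|\mathcal U|}\sum_{u\in\mathcal U}G_u(\pi)^\alpha\Big)^{1/\alpha}.\tag{6}$$

By Lemma 1 below, the numerator and denominator vanish together, and in that case we set $w=1$. Thus $\mathcal M^w=\Phi_\alpha$.

To evaluate (5), let $g_u(x,y)=G_u(p(y|x,\cdot))$. For a distribution $\mu$ on $\mathcal U$, put

$$Z_\alpha(x,\mu)=\sum_y\Big(\sum_u\mu_u\,g_u(x,y)^\alpha\Big)^{1/\alpha},\qquad \Gamma^{(\alpha)}=\min_\mu\max_x\{-\ln Z_\alpha(x,\mu)\}.$$

By Lemma 2, the following procedure maximizes (5) at every step.

**Algorithm 1: Weighted-MOCU active learning with weight (6).** Fix $1\ge\alpha_0\ge\alpha_1\ge\dots>0$. The *default schedule* is $\alpha_t=(t+1)^{-1/2}$. For $t=0,1,\dots$:

1. Set $\mu_u\propto G_u(\pi_t)^{\alpha_t}$. If all these values vanish, MOCU is already zero and any $\mu$ may be used.
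2. Query a minimizer of $Z_{\alpha_t}(x,\mu)$.
3. Update the posterior.

Scoring one candidate takes $O(mr|\mathcal U|)$ arithmetic operations, and $|\mathcal U|\le N^r$. In a tie-free instance, a sum of products over pairs from different groups equals the product of two totals minus the within-group products. Once the groups are known, the cost per candidate is therefore $O(mN)$. The original binary rule costs $O(|\mathcal X|N)$.

**Theoretical convergence guarantee.** We need five lemmas, which are proved in Appendix A.

**Lemma 1.** *Let $T(z)=\max_S\min_{\theta\in S}z(\theta)$, where $S$ ranges over conflicts. Then $\Delta T(z)\le\mathcal M(z)\le NT(z)$. For $\mathcal U_{\rm conf}$, we have $\mathcal M(\pi)\le N\Psi(\pi)$. For $\mathcal U_s$, we have*

$$\Delta^s\,\Psi(\pi)\le\mathcal M(\pi)^s\le N\Psi(\pi),$$

*and $\operatorname{conv}\mathcal U_s$ is the set $V_s$ of distributions that give each group mass at most $1-s$.*

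It therefore suffices to control $\Psi$. The next lemma does so through its smoothed version $\Phi_\alpha$.

**Lemma 2.** *If $\Phi_\alpha(\pi)>0$ and $\mu_u\propto G_u(\pi)^\alpha$, then*

$$\mathbb E_{p(y|x)}\Phi_\alpha(\pi(\cdot|x,y))=\Phi_\alpha(\pi)Z_\alpha(x,\mu).$$

*If $\Phi_\alpha(\pi)=0$, it remains zero after every observation.*

Each greedy query thus multiplies the expected weighted MOCU by at most $e^{-\Gamma^{(\alpha)}}$. For small $\alpha$, this approaches the limit imposed by (4).

**Lemma 3.** *We have $\Gamma^{(\alpha)}\ge\Gamma^{(1)}>0$, and $\Gamma^{(\alpha)}\uparrow\Gamma(\mathcal U)$ as $\alpha\downarrow0$. The minimum in (3) is attained.*

**Lemma 4.** *If all label probabilities are at least $e^{-B}$ and $\alpha\le(2+B)^{-2}$, then $\Gamma^{(\alpha)}\ge(1-\alpha(2+B)^2)\,\Gamma(\mathcal U)$.*

The last lemma gives a converse for the expected MOCU itself.

**Lemma 5.** *Suppose $\Gamma<\infty$. There are label distributions $Q(\cdot|x)$ and a distribution $\mu$ on conflicts such that*

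$$\sum_{S:\mu_S>0}\mu_S\sum_{\theta\in S}\mathrm{KL}\big(Q(\cdot|x)\,\|\,p(\cdot|x,\theta)\big)\le r\Gamma\quad\text{for all }x.\tag{7}$$

*Moreover, $\mathrm{OPT}_n\ge\Delta\pi_{\min}\,e^{-r(n\Gamma+1)}$ for every $n$.*

**Theorem 1.** *Let $\mathcal X$ and $\Theta$ be finite, with any number of classes.*

*(a) Run Algorithm 1 with $\mathcal U_{\rm conf}$ and the default schedule. Then $\Gamma>0$ and*

$$\liminf_{n\to\infty}-\tfrac1n\ln\mathbb E\mathcal M(\pi_n)\ \ge\ \Gamma\ \ge\ \Gamma^*/r .$$

*Under each true model $\theta\in\Theta$, almost surely $\mathcal M(\pi_n)\to0$ and the OBC is optimal for $\theta$ for all large $n$.*

*(b) Let the instance be tie-free and $0<s\le1/2$. With $\mathcal U_s$ and the default schedule,*

$$\lim_{n\to\infty}-\tfrac1n\ln\mathbb E[\mathcal M(\pi_n)^s]=\Gamma_s:=\min_{v\in V_s}\max_x\Big\{-\ln\sum_y\prod_\theta p(y|x,\theta)^{v(\theta)}\Big\}.$$

*This exponent is optimal: for every $n$, every policy has $\mathbb E[\mathcal M(\pi_n)^s]\ge\Delta^s\pi_{\min}e^{-n\Gamma_s}$.*

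*(c) Suppose all label probabilities are at least $e^{-B}$. Let $0<\varepsilon<1$, and use $\mathcal U_{\rm conf}$ with the constant value $\alpha=\varepsilon/(2+B)^2$. Then, for all $n$,*

$$\mathbb E\mathcal M(\pi_n)\le N|\mathcal U|^{1/\alpha}e^{-(1-\varepsilon)n\Gamma}.$$

*Consequently, for every $k$, we have $\mathbb E\mathcal M(\pi_n)\le\mathrm{OPT}_k$ whenever*

$$(1-\varepsilon)n\ \ge\ rk+\frac{r+\ln\frac{N}{\Delta\pi_{\min}}+\alpha^{-1}\ln|\mathcal U|}{\Gamma}.$$

**Proof.** Power means are nondecreasing in their order, so $\Phi_{\alpha_{t+1}}\le\Phi_{\alpha_t}$. Lemma 2 and the greedy choice give

$$\mathbb E\Phi_{\alpha_{t+1}}(\pi_{t+1})\le e^{-\Gamma^{(\alpha_t)}}\,\mathbb E\Phi_{\alpha_t}(\pi_t).$$

Since $\Phi_{\alpha_0}(\pi_0)\le1$ and $\Psi\le|\mathcal U|^{1/\alpha}\Phi_\alpha$, we obtain

$$\mathbb E\Psi(\pi_n)\le|\mathcal U|^{1/\alpha_n}\exp\Big(-\sum_{t<n}\Gamma^{(\alpha_t)}\Big).\tag{8}$$

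Under the default schedule, $1/\alpha_n=o(n)$ and $\alpha_n\to0$. Lemma 3 then yields

$$\liminf_{n\to\infty}-\tfrac1n\ln\mathbb E\Psi(\pi_n)\ge\Gamma(\mathcal U)>0.\tag{9}$$

In (a), the first inequality follows from (9) and Lemma 1. The second follows from Lemma 5, and is trivial if $\Gamma=\infty$. For each $\theta$,

$$\mathbb E_{P_\theta}\mathcal M(\pi_n)\le\frac{\mathbb E\mathcal M(\pi_n)}{\pi_{\min}},\qquad P_\theta(\psi_{\pi_n}\text{ is not optimal for }\theta)\le\frac{\mathbb E\mathcal M(\pi_n)}{\Delta\pi_{\min}}.\tag{10}$$

Both bounds are summable, which gives the almost sure statements.

Part (b) follows from (4), (9) and the statements about $\mathcal U_s$ in Lemma 1. The first bound in (c) follows from (8) and Lemmas 1 and 4. Comparing it with Lemma 5 at budget $k$ gives the second. ∎

For binary labels with positive probabilities, part (c) says that a single fixed weight matches the optimal $k$-label policy using $2k/(1-\varepsilon)$ labels plus a number independent of $k$. No slack in the error is needed.

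As an illustration, take $N$ models and $N$ equally likely candidates. Let candidate $i$ return $\mathbf 1\{\theta=i\}$, flipped with probability $\nu\in(0,1/2)$. Then $-\ln Z(i,v)=f(v(i))$, where

$$f(a)=-\ln\big(\nu^a(1-\nu)^{1-a}+\nu^{1-a}(1-\nu)^a\big)$$

is increasing on $[0,1/2]$. Hence $\Gamma=f(1/N)$, and $\Gamma^*$ has order $1/N$ for fixed $\nu$. A converse that considers one pair of models at a time gives only $\Gamma^*\le f(1/2)$. For $N=3$, $\Gamma$ equals Berlekamp's zero-rate feedback exponent for the binary symmetric channel.

## 4 Robustness and Hardness Results

**Labels from outside the uncertainty class.** Let the labels now come from an arbitrary source. Write $q_t$ for the conditional law of the $t$-th label, given the earlier observations and the query $x_t$. Define

$$D_n(\theta)=\sum_{t=1}^n\mathrm{KL}\big(q_t\,\|\,p(\cdot|x_t,\theta)\big).$$

If the observations become impossible under every model, the algorithm may continue arbitrarily.

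**Theorem 2.** *Run the rule of Theorem 1(a), and let $R<\Gamma$. For any source, almost surely, for all large $n$ the OBC is optimal for every $\theta$ with $D_n(\theta)\le nR$. No learner has this property for a finite $R\ge r\Gamma$.*

In particular, it suffices that the true label law be at divergence less than $\Gamma$ from some model $\theta$ at every candidate. The OBC then becomes, and remains, optimal for $\theta$.

**Proof.** Fix $\theta$ and $R<R'<\Gamma$, and let $\tilde P$ be the law of the observations under the source. Put

$$\xi_t=\ln\frac{q_t(y_t)}{p(y_t|x_t,\theta)}-\mathrm{KL}\big(q_t\,\|\,p(\cdot|x_t,\theta)\big)$$

when the divergence is finite, and $\xi_t=0$ otherwise. These are martingale differences under $\tilde P$. Their variances are uniformly bounded, because $a\ln^2a$ is bounded on $(0,1]$ and the model probabilities take finitely many positive values. Thus $\sum_{t\le n}\xi_t=o(n)$ almost surely. For all large $n$, the condition $D_n(\theta)\le nR$ therefore implies that the observed history $h$ satisfies $\tilde P(h)\le e^{nR'}P_\theta(h)$.

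Consider the length-$n$ histories that satisfy this inequality and on which the OBC is not optimal for $\theta$. By (10), their total $\tilde P$-probability is at most $e^{nR'}\mathbb E\mathcal M(\pi_n)/(\Delta\pi_{\min})$. This is summable by Theorem 1(a). The Borel–Cantelli lemma and a union over $\Theta$ prove the first claim.

For the second, use the source $Q$ of Lemma 5 and sum (7) over the queries. At every $n$, some conflict has $D_n(\theta)\le rn\Gamma$ for all its members. No classifier is optimal for all of them. ∎

**Limits of efficient policies.** Fix $m$, and consider instances with positive rational label probabilities and bit length $b$. Call a randomized policy *efficient with fraction $\beta>0$* if, given the instance and $n$, it runs in time polynomial in $b$ and $n$ and satisfies

$$\mathbb E\mathcal M(\pi_n)\le e^{-\beta n\Gamma^*}\quad\text{whenever }n\ge q(b)/\Gamma^*,$$

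for a fixed polynomial $q$. Theorem 1(c) gives this bound for every $\beta<1/m$, using polynomially many arithmetic operations.

**Theorem 3.** *An efficient policy with fraction $\beta$ yields a randomized polynomial-time $(1/\beta+o(1))$-approximation for minimum vertex cover in $m$-uniform hypergraphs.*

The proof is in Appendix C. Under the Unique Games Conjecture, for every $m\ge2$ and $\epsilon>0$, this problem is NP-hard to approximate within $m-\epsilon$ (Khot & Regev, 2008). Assuming that conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, no fraction above $1/m$ is achievable. For the binary setting of Zhao et al. (2021a), the threshold is one half.

## 5 Conclusions

A change of weight turns the convergence guarantee for weighted MOCU into an exponential rate that is within a factor $r$ of the best possible. The rule handles any number of classes and tolerates misspecification. On tie-free instances, the same construction is exactly exponent-optimal for each moment of order at most $1/2$.

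We have not determined $\Gamma^*$ itself beyond $\Gamma\le\Gamma^*\le r\Gamma$. Our hardness construction uses ties, so it remains open whether efficient policies can exceed one half on tie-free instances.

# Appendix

## A. Proofs of Lemmas

**Proof of Lemma 1.** Let $x$ witness a conflict $S$. Every label $j$ has $p(x)\ell_\theta(x,j)\ge\Delta$ for some $\theta\in S$. Hence $\mathcal M(z)\ge\Delta\min_{\theta\in S}z(\theta)$.

In the other direction, the set $\{\theta:z(\theta)>T(z)\}$ contains no conflict, so one classifier is optimal for all its members. Using that classifier in (1) gives $\mathcal M(z)\le NT(z)$. A minimum is at most a geometric mean, so $T\le\Psi$ for $\mathcal U_{\rm conf}$.

Now consider $\mathcal U_s$. Every conflicting pair has a member of mass at most $T(\pi)$, and its exponent in $G_u$ is at least $s$. Thus $\Psi(\pi)\le T(\pi)^s$.

Let $\theta_1$ be a most probable model, and let $\theta_2$ be a most probable model outside its group. Every conflicting pair has a member outside that group, so $T(\pi)=\pi(\theta_2)$. Therefore

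$$\Psi(\pi)\ge\pi(\theta_1)^{1-s}\pi(\theta_2)^s\ge N^{s-1}T(\pi)^s.$$

These two estimates give the bounds on $\mathcal M^s$.

Clearly $\operatorname{conv}\mathcal U_s\subseteq V_s$. For the reverse inclusion, consider the polytope of group-mass vectors with entries at most $1-s$. A vertex has at most one entry strictly between $0$ and $1-s$. Since $s\le1/2$, the vertices are the permutations of $(1-s,s,0,\dots,0)$. So each $v\in V_s$ is a mixture of vectors $(1-s)v'+sv''$, where $v'$ and $v''$ are distributions on two different groups. Each such vector is the average of $(1-s)\delta_\theta+s\delta_{\theta'}$ over $\theta\sim v'$ and $\theta'\sim v''$. ∎

**Proof of Lemma 2.** Let $z_y(\theta)=\pi(\theta)p(y|x,\theta)$. By homogeneity, the expectation equals $\sum_y\Phi_\alpha(z_y)$. Impossible labels have $z_y=0$ and contribute nothing. Since $G_u(z_y)=G_u(\pi)g_u(x,y)$,

$$\Phi_\alpha(z_y)=\Phi_\alpha(\pi)\Big(\sum_u\mu_ug_u(x,y)^\alpha\Big)^{1/\alpha}.$$

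Sum over $y$. If every $G_u(\pi)$ is zero, then so is every $G_u(z_y)$. ∎

**Proof of Lemma 3.** The weighted AM–GM inequality gives $\sum_yg_u(x,y)\le1$. The support of $u$ is a conflict. At a witness $x$ its members do not all have the same label law, so the inequality is strict there. Hence, for every $\mu$,

$$\min_xZ_1(x,\mu)\le\max_u\frac1{|\mathcal X|}\sum_x\sum_yg_u(x,y)<1.$$

This proves $\Gamma^{(1)}>0$.

Write $v_\mu=\sum_u\mu_uu$. As $\alpha\downarrow0$, power means decrease to the geometric mean, including when some entries are zero. Thus $Z_\alpha(x,\mu)\downarrow Z(x,v_\mu)$. In particular,

$$\rho_\alpha:=\max_\mu\min_xZ_\alpha(x,\mu)=e^{-\Gamma^{(\alpha)}}$$

decreases to some $\rho$, and $\min_xZ(x,v_\mu)\le\rho$ for all $\mu$.

Each $Z_\alpha$ is continuous in $\mu$. The sets $\{\mu:\min_xZ_\alpha(x,\mu)\ge\rho\}$ are therefore nonempty, compact and nested. Any $\mu$ in their intersection has $\min_xZ(x,v_\mu)\ge\rho$. So $v_\mu$ attains the minimum in (3), and $\Gamma(\mathcal U)=-\ln\rho$. ∎

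**Proof of Lemma 4.** Fix $x$ and $\mu$, and draw $u\sim\mu$. For each $y$, write $g_u(x,y)=a_ye^{X_y}$ with $\mathbb E_\mu X_y=0$. Since $\ln g_u\in[-B,0]$, we have $|X_y|\le B$ and $\sigma_y^2:=\mathbb E_\mu X_y^2\le B^2/4$. Put

$$Z=\sum_ya_y=Z(x,v_\mu),\qquad H=-\ln Z,\qquad \sigma^2=\frac1Z\sum_ya_y\sigma_y^2.$$

Using $e^t\le1+t+t^2$ for $t\le1$, and $\alpha\sigma_y^2\le1/4$, we get

$$(\mathbb E_\mu e^{\alpha X_y})^{1/\alpha}\le e^{\alpha\sigma_y^2}\le1+2\alpha\sigma_y^2 .$$

Hence $-\ln Z_\alpha(x,\mu)\ge H-2\alpha\sigma^2$.

For $t\ge-B$ we have $e^t\ge1+t+t^2/(2+B)$. This is immediate for $t\ge0$, and for $t=-a<0$ it follows from $e^{-a}\ge(2-a)/(2+a)$. With $d=\sigma^2/(2+B)\le B/4$, it gives

$$1\ge Z_1(x,\mu)\ge Z(1+d).$$

Therefore

$$H\ge\ln(1+d)\ge\frac d{1+d}\ge\frac{2\sigma^2}{(2+B)^2}.$$

It follows that $-\ln Z_\alpha(x,\mu)\ge(1-\alpha(2+B)^2)H$. Maximize over $x$ and minimize over $\mu$. ∎

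**Proof of Lemma 5.** Take a minimizer $v$ in (3), and write $v(\theta)=\sum_{S\ni\theta}\mu_S/|S|$. Since $Z(x,v)\ge e^{-\Gamma}>0$ for all $x$, we can define

$$Q(y|x)=G_v(p(y|x,\cdot))/Z(x,v).$$

Substitution gives

$$\sum_{\theta:v(\theta)>0}v(\theta)\,\mathrm{KL}\big(Q(\cdot|x)\,\|\,p(\cdot|x,\theta)\big)=-\ln Z(x,v)\le\Gamma.$$

Divergences are nonnegative and $|S|\le r$, so (7) follows.

Fix any $n$-query policy. Let $P_Q$ be the law of its history $h$ when labels are drawn from $Q$. The policy's own probabilities cancel in the likelihood ratio

$$L_\theta=\frac{P_\theta(h)}{P_Q(h)}=\prod_{t=1}^n\frac{p(y_t|x_t,\theta)}{Q(y_t|x_t)}.$$

By homogeneity and Lemma 1,

$$\mathbb E\mathcal M(\pi_n)=\sum_h\mathcal M\big((\pi_0(\theta)P_\theta(h))_\theta\big)\ge\Delta\pi_{\min}\,\mathbb E_Q\Big[\max_S\min_{\theta\in S}L_\theta\Big].\tag{11}$$

Inequality (11) holds for any choice of $Q$.

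Next, $\min_{\theta\in S}L_\theta\ge\exp(-\sum_{\theta\in S}(-\ln L_\theta)_+)$. Since $(\ln L_\theta)_+\le L_\theta$ and $\mathbb E_QL_\theta\le1$, each $\theta$ in the support of $v$ satisfies

$$\mathbb E_Q(-\ln L_\theta)_+\le1+\mathbb E_Q\sum_{t=1}^n\mathrm{KL}\big(Q(\cdot|x_t)\,\|\,p(\cdot|x_t,\theta)\big).$$

Replace the maximum in (11) by an average over $S\sim\mu$. Jensen's inequality and (7) then show that the expectation is at least $e^{-r-rn\Gamma}$. ∎

## B. Details of the Example in the Introduction

Let $\Theta=\{0,1\}^2$ and $\mathcal X=\{x_1,x_2,x_3\}$, with uniform prior and uniform test distribution. For $0<\eta<1/2$, set

$$p(1|x_i,\theta)=0.1+0.3\theta_i\quad(i=1,2),\qquad p(1|x_3,\theta)=\tfrac12+(-1)^{\theta_1+\theta_2}\eta.$$

The original weighted MOCU is $\mathbb E_{p(x)}[(1-cK)K]$, where $K(x,\pi)=\min_j\sum_\theta\pi(\theta)\ell_\theta(x,j)$ and $0<c\le1$. Here $K$ vanishes at $x_1$ and $x_2$. At $x_3$ it is $2\eta$ times the smaller of the two parity probabilities.

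As long as only $x_3$ has been queried, each bit is independent of the parity under the posterior. So $x_1$ and $x_2$ have acquisition value zero. Lemma 4 of Zhao et al. (2021a) says that, in a binary problem with positive weighted MOCU, some candidate has positive acquisition value. Their rule therefore always chooses $x_3$.

Let $P_+$ and $P_-$ be the laws of its $n$ labels under the two parities. By Cauchy–Schwarz,

$$\mathbb E\mathcal M(\pi_n)=\frac\eta3\sum\min(P_+,P_-)\ge\frac\eta6\Big(\sum\sqrt{P_+P_-}\Big)^2=\frac\eta6(1-4\eta^2)^n.$$

There are four conflicts, each a pair differing in one bit. For every $\mu$, the average of $Z_1(x_1,\mu)$ and $Z_1(x_2,\mu)$ is $(1+\sqrt{0.04}+\sqrt{0.54})/2<e^{-0.03}$. With $\alpha_t\equiv1$, Lemma 1 and (8) give $\mathbb E\mathcal M(\pi_n)\le16e^{-0.03n}$.

## C. Proof of Theorem 3

**The instance.** Take an $m$-uniform hypergraph with $N$ vertices and minimum vertex cover size $\tau\ge1$. We may assume that $N$ is large. The models are the vertices, with uniform prior. The pool has one candidate for each vertex and one for each edge, with uniform test distribution.

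- At vertex candidate $a$, label $0$ has probability $1/2$ under model $a$ and $1-N^{-2}$ under every other model. The other labels share the remaining probability equally. Label $0$ is optimal for every model.
- At edge candidate $(a_0,\dots,a_{m-1})$, model $a_j$ gives label $j$ probability $1/(2m)$ and splits the rest equally. Models outside the edge are uniform. Label $j$ is suboptimal exactly for model $a_j$.

The conflicts are exactly the edges. Also $\Delta\ge1/(2m|\mathcal X|)$, so $\ln(1/\Delta)=O(\ln N)$.

**A small cover gives a large exponent.** Query each vertex of a minimum cover $l=\lfloor n/\tau\rfloor$ times. Flag a vertex if at least a fraction $\zeta=1/\log_2N$ of its labels are nonzero.

If exactly one vertex is flagged, output a classifier optimal for that model. Otherwise, predict $0$ at vertices, and at each edge predict a label $j$ for which $a_j$ is in the cover. This classifier is optimal for every model outside the cover.

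A vertex other than the true model is flagged with probability at most $2^lN^{-2\zeta l}=2^{-l}$. A true model in the cover goes unflagged with probability at most $2^{-l(1-h_2(\zeta))}$, where $h_2$ is the binary entropy. Hence

$$\Gamma^*\ge\frac{(1-h_2(\zeta))\ln2}{\tau}=\frac{(1-o(1))\ln2}{\tau}\ge\frac1{2N}.\tag{12}$$

**A good policy gives a small cover.** Run the policy with $n=\lceil2Nq(b)\rceil+N^2$, so that its guarantee applies. Answer vertex queries with $0$ and edge queries with a uniform label, and call this source $Q$.

Charge each vertex query to that vertex, and each edge query answered by $j$ to $a_j$. If $n_a$ is the total charge to $a$, then

$$\sum_an_a=n,\qquad L_a\ge2^{-n_a}(1-N^{-2})^n.$$

By (11) and Markov's inequality, with probability at least $1/2$ every edge contains a vertex $a$ with

$$L_a\le(2N/\Delta)\,e^{-\beta n\Gamma^*}.$$

Using (12), $\tau\le N$ and $n\ge N^2$, each such vertex satisfies

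$$n_a\ln2\ge\beta n\Gamma^*-\frac{2n}{N^2}-O(\ln N)\ge(\beta-o(1))\frac{n\ln2}{\tau}.$$

The vertices with this much charge form a cover. Since the charges sum to $n$, there are at most $(1/\beta+o(1))\tau$ of them. Sort the vertices by decreasing charge and return the shortest prefix that covers every edge. This takes polynomial time and gives the claimed approximation with probability at least $1/2$, which repetition amplifies. ∎
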